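# Inward Pointing Trajectories, Normality of the Maximum Principle and Sharp Exponents for the Classical Inward Pointing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Tonon proved normality of the state constrained maximum principle along absolutely continuous trajectories by constructing inward pointing solutions of a linearized system. We construct such solutions under a strictly weaker hypothesis, for the same class of wedged state constraints. We then ask when the classical inward pointing condition is sufficient, for problems with a free final point and a qualified initial constraint. If the state constraint is of class $C^{1,\alpha}$, convex corners being allowed, the velocity is in $L^r$ and the adjoint matrix is in $L^q$, then normality holds for $r\ge 1+1/\alpha$ and $1/r+1/q\le 1$. Under matching growth and regularity assumptions, minimizers are Lipschitz. When either inequality fails, we give a planar problem with a Lavrentieff gap. If the control set is constant and the data satisfy a Lipschitz estimate in time and state, minimizers are Lipschitz for every wedged constraint and every superlinear growth. This is false for Hölder dependence on time, whatever the exponent below one.

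## 1. Introduction

We are concerned with the control system

$$x'(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. in }[0,1], \tag{1.1}$$

subject to

$$x([0,1])\subset K,\qquad x(0)\in Q_0,\qquad x(1)\in Q_1. \tag{1.2}$$

Here $U(\cdot)$ is measurable, with nonempty closed values in a complete separable metric space $\mathcal Z$. The map $f$ is $\mathcal L\times\mathcal B$-measurable in $(t,u)$ and locally Lipschitz in $x$. The sets $K,Q_0,Q_1\subset\mathbb R^n$ are closed. Throughout, $K\neq\mathbb R^n$ is *wedged*: its Clarke tangent cone $C_K(x)$ has nonempty interior at every $x\in K$. A trajectory/control pair of (1.1) that satisfies (1.2) is *viable*. The Bolza problem is to minimize, over viable pairs,

$$J(x,u):=\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt. \tag{1.3}$$

The maximum principle for a minimizer $(\bar x,\bar u)$ is *normal* when the multiplier of the cost is nonzero. If $L$ grows superlinearly in $f$, normality leads to a bound on $\bar x'$. It thereby excludes the Lavrentieff phenomenon, in which the infimum increases when only Lipschitz trajectories are admitted.

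Normality can be deduced from the existence of an *inward pointing trajectory*, that is, an absolutely continuous solution of

$$w'(t)\in A(t)w(t)+\mathcal T(t)\ \text{ a.e.},\qquad w(t)\in \operatorname{Int}C_K(\bar x(t))\ \text{ for all }t\in(0,1]. \tag{1.4}$$

Here $A$ is the matrix of the adjoint equation and $\mathcal T(t)$ is the closed cone generated by $\overline{\mathrm{co}}\,f(t,\bar x(t),U(t))-\bar x'(t)$.

For Lipschitz $\bar x$ and sufficiently regular $K$, Cernea and Frankowska [6] and Bettiol and Frankowska [2] obtained normality from versions of the *classical inward pointing condition*

$$\mathrm{co}\,f(t,x,U(t))\cap\operatorname{Int}C_K(x)\neq\emptyset\qquad\text{for all }t\in[0,1],\ x\in\partial K. \tag{1.5}$$

Such results cannot be used to prove that $\bar x$ is Lipschitz. For that purpose other conditions were introduced in [9, 10] and, for general wedged sets, by Frankowska and Tonon [11]. The condition of [11] requires that, whenever $\bar x$ moves outward near $\partial K$, the cone $\mathcal T(t)$ contain a unit vector pointing inward with a fixed margin. If the velocities are unbounded, (1.5) gives no such margin.

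We prove the following results.

1. Inward pointing trajectories exist if one of two conditions holds at each positive time when $\bar x$ touches $\partial K$ (Theorem 4.1). The first allows the margin to vanish at an explicit rate, with an optimal constant. It is strictly weaker than the condition of [11]. The second is the classical condition, together with a bound on the mean speed at which $\bar x$ reaches the boundary.

2. Suppose that the final point is free, the initial constraint is qualified, and $K$ is $\alpha$-regular, a one-sided $C^{1,\alpha}$ property that allows corners. If $\bar x'\in L^r$ and $A\in L^q$, the classical condition along $\bar x$ implies normality (Corollary 5.2) provided that
$$r\ge 1+\frac1\alpha\qquad\text{and}\qquad\frac1r+\frac1q\le1. \tag{1.6}$$
Under the assumptions of Section 6, with the corresponding growth, minimizers are Lipschitz (Theorem 6.1(b)). For instance, quadratic growth suffices for $C^{1,1}$ constraints when $|f_x|\le C(1+|f|)$.

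3. Suppose that the final point is free, $U$ is constant, and the Lipschitz estimate of Section 6 holds in time as well as in the state. Then (1.5) yields Lipschitz minimizers and a normal multiplier for every wedged $K$ and every superlinear growth (Theorem 6.1(a)).

4. Whenever (1.6) fails, a Lavrentieff gap and strictly abnormal minimizers can occur in spite of (1.5). The same happens if, in item 3, Lipschitz dependence on time is replaced by Hölder dependence of any order below one (Theorem 7.1).

We mention some related work subsequent to [11]. Fontes and Frankowska [8] proved normal and non-degenerate maximum principles with an inward condition imposed only at times of outward motion. Fusco and Motta [12] gave conditions of this kind for impulsive systems, and Khalil and Lopes [13] treated Lipschitz minimizers in the calculus of variations. These works retain a fixed margin. Bettiol, Khalil and Vinter [4] studied normality of the Euler–Lagrange condition for convex state constraints. For driftless systems with a cone of controls, Lipschitz regularity can be obtained without inward pointing conditions; see Bettiol and Mariconda [5].

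Several of our tools are borrowed. The passage from (1.4) to normality is that of [11]. Inserting an inward control and delaying the remaining one goes back to Soner [16], and was developed for nonsmooth sets and bounded velocities in [3]. Rampazzo and Vinter [15] derived normality from linear estimates of this type. The barrier arguments in our examples are in the spirit of Manià [14].

Section 2 fixes the notation. Section 3 reduces (1.4) to a property of individual times. The existence theorem is stated in Section 4 and applied to normality in Section 5. Sections 6 and 7 treat the absence and the occurrence of the Lavrentieff phenomenon. The two main constructions are deferred to Section 8.

## 2. Notation and Preliminary Facts

We write $B$ for the closed unit ball, $B(x,\varepsilon):=x+\varepsilon B$, $d_S$ for the distance from a set $S$, and $\|\cdot\|$ for the operator norm. The symbols $N_S$ and $\partial$ denote Clarke's normal cone and generalized gradient. The set of unit vectors of $N_K(x)$ is $N^1_K(x)$; it is empty when $x\in\operatorname{Int}K$. The oriented distance is $d:=d_K-d_{\mathbb R^n\setminus K}$, and $\partial^*d(x)$ is the set of limits of $\nabla d(y)$ as $y\to x$.

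We use three standard facts on wedged sets; see [11, Sections 2 and 7].

**(F1)** A vector $v$ belongs to $\operatorname{Int}C_K(x)$ if and only if $\langle\xi,v\rangle<0$ for all $\xi\in N_K^1(x)$. Equivalently, for some $\varepsilon>0$, we have $y+[0,\varepsilon]B(v,\varepsilon)\subset K$ for all $y\in K\cap B(x,\varepsilon)$.

**(F2)** The map $N^1_K$ has closed graph. Hence $\{(x,v)\mid v\in\operatorname{Int}C_K(x)\}$ is open in $K\times\mathbb R^n$.

**(F3)** If $x\in\partial K$, then $\partial^*d(x)\subset N^1_K(x)$. The set $\partial d(x)=\mathrm{co}\,\partial^*d(x)$ does not contain $0$ and generates the cone $N_K(x)$.

For $\alpha\in(0,1]$, we call $K$ *$\alpha$-regular* if for every $R$ there is $C_R$ such that

$$\langle\xi,y-x\rangle\le C_R|y-x|^{1+\alpha}\qquad\text{for }x,y\in K\cap RB,\ \xi\in N^1_K(x).$$

Convex sets have this property. So do sets defined by finitely many $C^{1,\alpha}_{\rm loc}$ inequalities with positively linearly independent active gradients. If the right-hand side is replaced by $o(|y-x|)$, uniformly on bounded sets, $K$ is called *subsmooth* [1].

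**Definition 2.1** ([11]). A viable pair $(\bar x,\bar u)$ is *extremal* for a nonzero triple $(\lambda,p,\psi)$, with integrable matrix $A(\cdot)$, if the following hold.

- We have $\lambda\in\{0,1\}$, and $p$ is absolutely continuous.
- We have $\psi(0)=0$ and $\psi(t)=\int_{[0,t]}\nu\,d\mu$ for $t>0$. Here $\mu$ is a finite positive Borel measure and $\nu$ is Borel, with $\nu(t)\in N_K(\bar x(t))\cap B$ for $\mu$-a.e. $t$.
- For some integrable $\pi(\cdot)$ and some vectors $\pi_0,\pi_1$,
$$-p'=A^*(p+\psi)-\lambda\pi\ \text{ a.e.},\qquad (p(0),-p(1)-\psi(1))\in\lambda(\pi_0,\pi_1)+N_{Q_0\times Q_1}(\bar x(0),\bar x(1)).$$
- For a.e. $t$, the value $\bar u(t)$ maximizes $\langle p(t)+\psi(t),f(t,\bar x(t),u)\rangle-\lambda L(t,\bar x(t),u)$ over $u\in U(t)$.

The triple is *normal* if $\lambda=1$, and *non-degenerate* if $\lambda+\sup_{(0,1]}|p+\psi|>0$.

Given a viable pair, set $C(t):=C_K(\bar x(t))$ and $N(t):=N^1_K(\bar x(t))$. A *contact time* is a time $\tau\in(0,1]$ with $\bar x(\tau)\in\partial K$. The map $\mathcal T(\cdot)$ is measurable and its values are closed convex cones. We put $\mathcal T(t)=\{0\}$ on the null set where (1.1) fails. The transition matrix $Y(t,s)$ of $w'=Aw$ satisfies

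$$\|Y(t,s)-\mathbb I\|\le\exp\Big(\int_s^t\|A\|\Big)-1\qquad(s\le t). \tag{2.1}$$

## 3. Normality and Accessible Times

The link between (1.4) and normality is the following known result.

**Proposition 3.1** ([11, Proposition 3.4 (i), (ii)]). *Let $(\bar x,\bar u)$ be extremal for $(\lambda,p,\psi)$ with matrix $A$. Suppose that (1.4) has a solution with $w(0)\in C(0)\cap C_{Q_0}(\bar x(0))$ and $w(1)\in\operatorname{Int}C_{Q_1}(\bar x(1))$. If $w(0)\in\operatorname{Int}C(0)$, or if the triple is non-degenerate, then $\lambda=1$.*

Fix a viable pair and an integrable matrix $A$. We say that a contact time $\tau$ is *accessible* if $z'\in Az+\mathcal T$ has a solution on $[0,\tau]$ with

$$z(0)=0,\qquad z(t)\in C(t)\ \text{ on }[0,\tau],\qquad z(\tau)\in\operatorname{Int}C(\tau).$$

The next result allows us to treat each contact time separately, with no uniformity and no condition after $\tau$.

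**Proposition 3.2.** *The following statements are equivalent.*

(i) *Every contact time is accessible.*

(ii) *For every $w_0\in\{0\}\cup\operatorname{Int}C(0)$, problem (1.4) has a solution with $w(0)=w_0$.*

*Proof.* Taking $w_0=0$ shows that (ii) implies (i). Assume (i). Let $\mathcal W$ be the convex cone of solutions of $w'\in Aw+\mathcal T$ with $w(0)=0$ and $w(t)\in C(t)$ on $[0,1]$. Set

$$S:=\{t\in[0,1]\mid w(t)\in\operatorname{Int}C(t)\text{ for some }w\in\mathcal W\}.$$

By (F2), $S$ is open in $[0,1]$. It contains every $t$ with $\bar x(t)\in\operatorname{Int}K$. If $I\subset S$ is compact, a finite sum of elements of $\mathcal W$ lies in $\operatorname{Int}C(t)$ for all $t\in I$.

Suppose that $(0,1]\not\subset S$. Then $\tau:=\max([0,1]\setminus S)$ is a contact time. Take $z$ as in the definition of accessibility and extend it to $[\tau,1]$ by $z'=Az$. By (F2), there is $\delta>0$ such that $z(t)\in\operatorname{Int}C(t)$ on $[\tau,\tau+\delta]\cap[0,1]$.

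The compact set $I:=[\tau+\delta,1]$, possibly empty, lies in $S$. Choose $w\in\mathcal W$ with $w(t)\in\operatorname{Int}C(t)$ on $I$. For small $\varepsilon>0$, the arc $w+\varepsilon z$ has the same property on $I$. Outside $I$, both summands lie in $C(t)$. Thus $w+\varepsilon z\in\mathcal W$, and its value at $\tau$ lies in $\operatorname{Int}C(\tau)$. This contradicts $\tau\notin S$.

Consequently there are $w_j\in\mathcal W$ with $w_j(t)\in\operatorname{Int}C(t)$ on $[1/j,1]$. The series

$$w:=\sum_{j\ge1}2^{-j}(1+\|w_j\|_{W^{1,1}})^{-1}w_j$$

converges in $W^{1,1}$. Since $\mathcal T(t)$ and $C(t)$ are closed convex cones, its sum solves (1.4) with $w(0)=0$.

Finally, let $w_0\in\operatorname{Int}C(0)$. Then $Y(t,0)w_0\in\operatorname{Int}C(t)$ on some interval $[0,\delta]$. By (F2) and the compactness of $[\delta,1]$, the arc $Y(\cdot,0)w_0+cw$ solves (1.4) for large $c$. ∎

## 4. Two Conditions for the Existence of Inward Pointing Trajectories

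Let $(\bar x,\bar u)$ be viable, $A$ integrable, and $\tau$ a contact time. For $0\le s<\tau$ define

$$a(s):=\exp\Big(\int_s^\tau\|A\|\Big)-1,\qquad \sigma(s):=\sup\{d_{N(\tau)}(\xi)\mid \xi\in N(t),\ s\le t\le\tau\},$$

$$\theta(s):=\max_{v\in\mathcal T(s)\cap B}\ \min_{\xi\in N(\tau)}\langle-\xi,v\rangle .$$

Thus $\theta(s)$ is the inward margin available at time $s$. Both $a(s)$ and $\sigma(s)$ tend to $0$ as $s\to\tau-$, the latter by (F2). Let $\omega(s)$ be the least $c\ge0$ such that

$$\langle\xi,\bar x(t_1)-\bar x(t_2)\rangle\le c\,|\bar x(t_1)-\bar x(t_2)|\qquad\text{for }s\le t_1\le t_2\le\tau,\ \xi\in N(t_2).$$

**Condition (I) at $\tau$.** The set $\{s\in[0,\tau)\mid\theta(s)>a(s)+\sigma(s)\}$ has positive measure.

**Condition (II) at $\tau$.** There exist $M,\rho>0$ and a measurable $g$ such that, a.e. in a left neighbourhood of $\tau$,

$$g(s)\in\overline{\mathrm{co}}\,f(s,\bar x(s),U(s))\cap MB,\qquad\max_{\xi\in N(\tau)}\langle\xi,g(s)\rangle\le-\rho, \tag{4.1}$$

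and moreover

$$\liminf_{s\to\tau-}\ \frac{a(s)+\omega(s)}{\tau-s}\int_s^\tau|\bar x'(t)|\,dt=0. \tag{4.2}$$

Requirement (4.1) is the classical inward pointing condition along $\bar x$, in a form suited to data that are measurable in time. Our main theorem is proved in Section 8.

**Theorem 4.1.** *Let $K$ be wedged, $(\bar x,\bar u)$ viable and $A$ integrable. Suppose that at each contact time at least one of the conditions* (I), (II) *holds. Then, for every $w_0\in\{0\}\cup\operatorname{Int}C(0)$, problem (1.4) has a solution with $w(0)=w_0$.*

**Corollary 4.2.** *Suppose that (4.1) holds at every contact time. The conclusion of Theorem 4.1 holds in each of the following cases, where $1\le r,q\le\infty$.*

(i) *$K$ is $\alpha$-regular, $\bar x'\in L^r$, $A\in L^q$, and (1.6) holds.*

(ii) *$K$ is convex, $\bar x'\in L^r$, $A\in L^q$, and $1/r+1/q\le1$.*

(iii) *$K$ is subsmooth, and $\liminf_{s\to\tau-}\frac1{\tau-s}\int_s^\tau|\bar x'|<\infty$ at every contact time $\tau$.*

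*Proof.* We check (4.2). Put $\ell(s):=\int_s^\tau|\bar x'|$. In cases (i) and (ii), we may decrease $q$ so that $1/r+1/q=1$. Hölder's inequality gives

$$a(s)\ell(s)\le C(\tau-s)\,\|A\|_{L^q(s,\tau)}\|\bar x'\|_{L^r(s,\tau)}=o(\tau-s),$$

because one of the two exponents is finite. In case (ii), $\omega\equiv0$. In case (i),

$$\omega(s)\ell(s)\le C\ell(s)^{1+\alpha}\le C(\tau-s)\,\|\bar x'\|^{1+\alpha}_{L^{1+1/\alpha}(s,\tau)}=o(\tau-s).$$

In case (iii), it is enough to note that $a(s)+\omega(s)\to0$. ∎

**Remark 4.3.** Let $G^+$ be the set of times $s$ with $\max_{\xi\in\partial^*d(\bar x(s))}\langle\xi,\bar x'(s)\rangle\ge0$. The inward pointing condition in Theorems 4.1 and 4.2 of [11] provides $M,\rho>0$ such that, for every contact time $\tau$ and a.e. $s\in G^+$ near $\tau$,

$$\min_{v\in\mathcal T(s)\cap MB}\ \max_{\xi\in\partial^*d(\bar x(\tau))}\langle\xi,v\rangle\le-\rho.$$

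By (F3), each element of $N(\tau)$ is a nonnegative combination of elements of $\partial^*d(\bar x(\tau))$, with total weight at least $1$. Hence $\theta(s)\ge\rho/M$ at these times. By [11, Lemma 7.2], $G^+$ has positive measure in every left neighbourhood of $\tau$. The condition of [11] therefore implies (I) at every contact time, for every integrable $A$.

**Example 4.4.** Let $b\in(0,1)$, $K=\{x\in\mathbb R^2\mid x_2\le0\}$, $U=\mathbb R$ and $\epsilon\in\{0,1\}$. For $t<1$ set

$$\bar x(t)=\Big(-\frac{(1-t)^{1-b}}{1-b},\,0\Big),\qquad f(t,x,u)=\Big(u,\ -1+(1-t)^bu-\epsilon\, b(1-t)^{b-1}(x_1-\bar x_1(t))\Big).$$

Take $\bar u(t)=(1-t)^{-b}$ and $A=f_x$. Then $\mathcal T(t)=\mathbb R\,(1,(1-t)^b)$. At $\tau=1$ we have $\sigma\equiv0$ and $\theta(s)\sim(1-s)^b$ as $s\to1$.

For $\epsilon=0$, condition (I) holds at all contact times. The condition of [11] fails, because $\theta(s)\to0$. So our hypothesis is strictly weaker.

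For $\epsilon=1$, the quantity $w_2-(1-t)^bw_1$ is constant along solutions of $w'\in Aw+\mathcal T$. If $w(0)=0$, then $w_2(1)=0$, and (1.4) fails. This has two consequences.

- Condition (I) holds at all $\tau<1$, and $\theta(s)/a(s)\to1$ at $\tau=1$. Hence $a+\sigma$ cannot be replaced in (I) by $c(a+\sigma)$ with $c<1$.
- Condition (4.1) holds with $g=(0,-1)$. If $1/r+1/q>1$, any $b\in(1-1/q,1/r)$ gives $\bar x'\in L^r$ and $A\in L^q$. Hence the inequality in Corollary 4.2(ii) is optimal.

**Example 4.5.** At corners, (II) may hold while (I) fails. Let $K=(-\infty,0]^2$, $f=u$, $U=\{(3,-1),(-1,3),(-1,-1)\}$ and $A=0$. Using the first two controls in turn, each for time $c/4$, steers $(-c,-c)$ to $(-c/2,-c/2)$ inside $\operatorname{Int}K$. Iterating from $(-1,-1)$, we reach the origin at $\tau=1$. Here $\theta\equiv0$, whereas (II) holds with $g=(-1,-1)$.

## 5. Consequences for Normality

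**Theorem 5.1.** *Let $(\bar x,\bar u)$ be extremal for $(\lambda,p,\psi)$ with matrix $A$, and let* (I) *or* (II) *hold at each contact time. Assume that $C(1)\subset C_{Q_1}(\bar x(1))$, as is the case when $Q_1=\mathbb R^n$. Then $\lambda=1$ if the triple is non-degenerate, or if*

$$\operatorname{Int}C_K(\bar x(0))\cap C_{Q_0}(\bar x(0))\neq\emptyset. \tag{5.1}$$

*Proof.* Apply Theorem 4.1, with $w_0=0$ in the first case and with $w_0$ in the set (5.1) in the second. Then $w(1)\in\operatorname{Int}C(1)\subset\operatorname{Int}C_{Q_1}(\bar x(1))$, and Proposition 3.1 applies. ∎

By Remark 4.3, this contains part (i) of Theorems 5.4–5.7 in [11]. Since (II) holds in each case of Corollary 4.2, we also obtain the following.

**Corollary 5.2.** *Let $Q_1=\mathbb R^n$ and let $(\bar x,\bar u)$ be extremal for $(\lambda,p,\psi)$ with matrix $A$. Assume (5.1), the classical condition (4.1) at every contact time, and one of the cases* (i)–(iii) *of Corollary 4.2. Then $\lambda=1$.*

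## 6. Absence of the Lavrentieff Phenomenon under the Classical Condition

In this section $Q_1=\mathbb R^n$. A *strong local minimizer* is a viable pair of finite cost that minimizes $J$ among viable pairs with uniformly close trajectories. For such a pair we write $\bar L(t):=L(t,\bar x(t),\bar u(t))$.

**Assumption (H).**

(i) $\mathcal Z$ is a closed subset of $\mathbb R^m$, $U(\cdot)$ is lower semicontinuous, $f$ and $L\ge0$ are continuous, and $\varphi\ge0$ is locally Lipschitz.

(ii) $L\ge\phi(|f|)$ for a function $\phi$ with $\phi(s)/s\to+\infty$ as $s\to+\infty$.

(iii) For every $R$ there is $C_R$ such that, for all $t\in[0,1]$, $x,y\in RB$ and $u\in U(t)$,
$$|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le C_R|x-y|\,(1+L(t,x,u)).$$

These are the growth and regularity assumptions of [11, Theorem 6.5], except that we impose the Lipschitz estimates on $RB$ rather than on $K\cap RB$. By (iii), the values of $1+L(t,\cdot,u)$ on $RB$ are comparable, with constants depending only on $R$. By (ii),

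$$\sup\,(c|f|-L)<\infty\qquad\text{for every }c>0. \tag{6.1}$$

We shall add one of two assumptions. In each, the inequalities are required for every $R$, all times, all $x,y\in RB$ and all admissible control values.

**Assumption (T).** $U(t)\equiv U$, and
$$|f(t,x,u)-f(s,y,u)|+|L(t,x,u)-L(s,y,u)|\le C_R(|t-s|+|x-y|)(1+L(t,x,u)).$$

**Assumption (G$_{r,q}$)**, where $1<r<\infty$ and $1\le q<\infty$. We have $|f(t,x,u)|^r\le C_R(1+L(t,x,u))$, and
$$|f(t,x,u)-f(t,y,u)|\le C_R|x-y|\big(1+|f(t,x,u)|+L(t,x,u)^{1/q}\big).$$

**Theorem 6.1.** *Let $K$ be wedged and $Q_1=\mathbb R^n$. Assume* (H) *and the classical condition (1.5). Let $(\bar x,\bar u)$ be a strong local minimizer, and suppose that one of the following holds.*

(a) *Assumption* (T) *holds and $Q_0\subset K$.*

(b) *$K$ is $\alpha$-regular,* (G$_{r,q}$) *holds with exponents satisfying (1.6), and (5.1) holds.*

(c) *$K$ is convex, $f(t,\cdot,u)$ is Lipschitz on bounded sets uniformly in $(t,u)$, and (5.1) holds.*

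*Then $(\bar x,\bar u)$ is extremal for a normal triple, and $\bar x$ is Lipschitz.*

In (a), the inclusion $Q_0\subset K$ can always be arranged by replacing $Q_0$ with $Q_0\cap K$. A fixed initial point on $\partial K$ is allowed.

Suppose also that $Q_0$ is compact, that the infimum of $J$ is finite, and that the sets

$$F(t,x):=\{(L(t,x,u)+\eta,\ f(t,x,u))\mid u\in U(t),\ \eta\ge0\}$$

are closed and convex. Under (H), the infimum is then attained; see [7, Theorem 11.4.i] and the proof of [11, Theorem 6.5]. In this situation Theorem 6.1 excludes the Lavrentieff phenomenon.

**Remark 6.2.** Take $f=(u,-1)$, $U=\mathbb R$ and $K=\{x_2\le x_1^2\}$. Condition (1.5) holds. However, there are outward velocities at boundary points arbitrarily near the origin, and all tangents to the velocity set are orthogonal to the normal at the origin. So hypothesis (4.4) of [11, Theorem 6.5] fails.

The proof of case (a) rests on the following estimate, proved in Section 8.

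**Proposition 6.3.** *Under the hypotheses of Theorem 6.1(a), there is $c>0$ such that*

$$J(\bar x,\bar u)\le J(x,u)+c\max_{t\in[0,1]}d_K(x(t)) \tag{6.2}$$

*for every trajectory/control pair of (1.1) with $x(0)\in Q_0$ and $\|x-\bar x\|_\infty+\|L(\cdot,x,u)-\bar L\|_{L^1}\le1/c$.*

We use the maximum principle [17, Theorem 9.3.1] in the following form. Let $(\bar X,\bar u)$ be a $W^{1,1}$-local minimizer of $\Phi(X(0),X(1))$ subject to

$$X'=\mathbf f(t,X,u),\qquad u\in U(t),\qquad h(X(t))\le0,\qquad X(0)\in D.$$

Assume that $D$ is closed, $\Phi$ and $h$ are locally Lipschitz, and $\mathbf f$ is continuous. Assume also that, for $u\in U(t)$, the map $\mathbf f(t,\cdot,u)$ is $\mathbf k(t,u)$-Lipschitz on $B(\bar X(t),1)$, where $\mathbf k$ is Borel and $\mathbf k(\cdot,\bar u(\cdot))\in L^1$.

Then there exist $\lambda\ge0$, $P\in W^{1,1}$ and a finite positive measure $\mu$ supported in $\{h(\bar X)=0\}$, not all zero, and a Borel map $\gamma$ with $\gamma(t)\in\partial h(\bar X(t))$ for $\mu$-a.e. $t$, with the following properties. Set $\Psi(t):=\int_{[0,t]}\gamma\,d\mu$. For a.e. $t$, the value $\bar u(t)$ maximizes $\langle P+\Psi,\mathbf f(t,\bar X,\cdot)\rangle$ on $U(t)$, and

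$$-P'\in\partial_X\langle P+\Psi,\mathbf f(t,\bar X,\bar u)\rangle,\qquad (P(0),-P(1)-\Psi(1))\in\lambda\,\partial\Phi(\bar X(0),\bar X(1))+N_D(\bar X(0))\times\{0\}.$$

**Lemma 6.4.** *Assume* (H), *and let $(\bar x,\bar u)$ be a strong local minimizer.*

(i) *Let $k\in L^1$ be such that $f(t,\cdot,\bar u(t))$ is $k(t)$-Lipschitz on $B(\bar x(t),1)$. Then $(\bar x,\bar u)$ is extremal for a triple whose matrix satisfies $\|A\|\le k$.*

(ii) *If the conclusion of Proposition 6.3 holds, then $(\bar x,\bar u)$ is extremal for a normal triple.*

(iii) *If $(\bar x,\bar u)$ is extremal for a normal triple, then $\bar x$ is Lipschitz.*

*Proof.* (i) Apply the maximum principle with $X=(x,z)$, $\mathbf f=(f,L)$, $h=d(x)$, $D=Q_0\times\{0\}$ and $\Phi=\varphi+z(1)$. By (H)(iii), we can take $\mathbf k(t,u)=C(1+L(t,\bar x(t),u))$. Normalize so that $\lambda\in\{0,1\}$. Then $P=(p,-\lambda)$ and $\Psi=(\psi,0)$ on $(0,1]$; set $\psi(0)=0$. By (F3), $\psi$ has the form required in Definition 2.1, and $\psi\equiv0$ only if $\mu=0$. Thus $(\lambda,p,\psi)\neq0$.

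The adjoint inclusion gives $|p'|\le k|p+\psi|+\lambda C(1+\bar L)$. Write $-p'=\zeta_1+\zeta_2$, where the $\zeta_i$ are measurable multiples of $p'$ with $|\zeta_1|\le k|p+\psi|$ and $|\zeta_2|\le\lambda C(1+\bar L)$. Take $\pi=-\zeta_2$ and $A^*=\zeta_1(p+\psi)^*/|p+\psi|^2$, with $A=0$ where $p+\psi=0$.

(ii) Add a scalar state $y$ with $y'=0$, and take

$$h=d(x)-y,\qquad D=Q_0\times\{0\}\times[0,\infty),\qquad\Phi=\varphi+z(1)+c\,y(1).$$

The constraints imply $d_K(x(t))\le y$. By (6.2), the process $(\bar x,\bar u)$ with $y=0$ is therefore a $W^{1,1}$-local minimizer. The $y$-component $p_y$ of $P$ is constant, and the $y$-component of $\gamma$ is $-1$. Transversality gives

$$p_y\le0,\qquad -p_y+\mu([0,1])=\lambda c.$$

If $\lambda=0$, then $\mu=0$ and $P(1)=0$. Gronwall's lemma then gives $P\equiv0$, which is impossible. So we may take $\lambda=1$, and conclude as in (i).

(iii) This is the argument of [10, Proposition 1]. By (H)(i) and compactness, there is $C$ such that each $U(t)$ contains a point $u$ with $|f(t,\bar x(t),u)|+L(t,\bar x(t),u)\le C$. Since $p+\psi$ is bounded, the maximum condition gives $\phi(|\bar x'|)\le\bar L\le C'(1+|\bar x'|)$ a.e. Hence $\bar x'\in L^\infty$. ∎

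*Proof of Theorem 6.1.* Case (a) follows from Proposition 6.3 and Lemma 6.4(ii), (iii).

For (b) and (c), we first check (4.1) at a contact time $\tau$. By (1.5), some convex combination $v=\sum_i\lambda_if(\tau,\bar x(\tau),u^i)$, with $u^i\in U(\tau)$, lies in $\operatorname{Int}C(\tau)$. Choose measurably a point $u^i(s)\in U(s)$ nearest to $u^i$. By lower semicontinuity, $u^i(s)\to u^i$ as $s\to\tau$. Therefore $g(s):=\sum_i\lambda_if(s,\bar x(s),u^i(s))$ tends to $v$, and (4.1) follows from (F1).

In case (b), we have $\bar x'\in L^r$, and Lemma 6.4(i) applies with $k=C(1+\bar L)^{1/q_0}$, where $q_0:=\min\{r,q\}$. Since $r\ge2$, we have $1/r+1/q_0\le1$. This is case (i) of Corollary 4.2. In case (c), we can take $k$ constant, which gives case (ii) of that corollary with $r=1$ and $q=\infty$. Corollary 5.2 and Lemma 6.4(iii) complete the proof. ∎

## 7. Occurrence of the Lavrentieff Phenomenon beyond the Thresholds

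**Theorem 7.1.** *Let $\alpha\in(0,1]$, $1<r<\infty$ and $1\le q<\infty$ violate (1.6). There is a problem in $\mathbb R^2$, with constant $U$, free final point and a fixed initial point in $\operatorname{Int}K$, having the following properties.*

- *$K$ is wedged and $\alpha$-regular, the sets $F(t,x)$ are closed and convex, and* (H), (G$_{r,q}$) *and (1.5) hold.*
- *The minimum of $J$ is strictly smaller than its infimum over viable pairs with Lipschitz trajectory, and this infimum is finite.*
- *Every minimizer is extremal, but for no normal triple.*

*If $r<1+1/\alpha$, one can take $f$ independent of $x$. If $r<2$ or $1/r+1/q>1$, then for any $\gamma\in(0,1)$ one can take $K$ to be a half-plane, $L$ to depend on $u$ only, and*

$$|f(t,x,u)-f(s,x,u)|\le C|t-s|^\gamma(1+L(u)). \tag{7.1}$$

The choice $q=1$ shows that Theorem 6.1(a) fails for Hölder dependence on time, for every growth exponent $r$.

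*Proof.* We work on $[-1,1]$; an affine change of time returns to $[0,1]$. It is enough to verify the hypotheses and exhibit a gap. Indeed, minimizers then exist by the result recalled in Section 6, and they are not Lipschitz. The third property follows from Lemma 6.4(i), (iii).

Both constructions use an exponent $\beta\in(1,2]$ with

$$r<\beta/(\beta-1), \tag{7.2}$$

so that the derivative of $|t|^{1/\beta}$ is in $L^r$. We write $t^+:=\max\{t,0\}$.

**CASE 1: $r<1+1/\alpha$.** Set $\beta=1+\alpha$, $U=\mathbb R$, $L=|u|^r$, and

$$K=\{x_2\le|x_1|^\beta\},\qquad f=\big(u,\ -1+3\beta(t^+)^{1-1/\beta}u\big),\qquad x(-1)=(-2,1).$$

The boundary of $K$ is a $C^{1,\alpha}$ graph, and $u=0$ gives (1.5). The other hypotheses on $f$, $L$ and $F$ are immediate.

For $t\le0$, every trajectory has $x_2(t)=-t$. A viable trajectory therefore has $x_1(t)\neq0$ for $t<0$, and so $x_1(0)\le0$. For $t>0$, integration by parts gives

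$$x_2(t)=-t+3\beta t^{1-1/\beta}x_1(t)-3(\beta-1)\int_0^ts^{-1/\beta}x_1(s)\,ds. \tag{7.3}$$

If $x$ is viable and Lipschitz, then $x_1(t)<t^{1/\beta}$ for small $t>0$. At a first positive time of equality, (7.3) would give $x_2(t)\ge2t>|x_1(t)|^\beta$. Hence $x_1(1)<1$.

Now set $X:=3^{1/\alpha}$, and take $x_1(t)=-2|t|^{1/\beta}$ for $t\le0$ and $x_1(t)=Xt^{1/\beta}$ for $t\ge0$. For $t\ge0$, we get $x_2(t)=(3X-1)t\le X^\beta t$. This trajectory is viable, has finite integral cost by (7.2), and ends with $x_1(1)\ge3$. The end cost $\varphi=\Theta\,(3-x_1(1))^+$ produces a gap when $\Theta$ is large. The control $u=0$ gives a viable Lipschitz trajectory of finite cost.

**CASE 2: $r<2$ or $1/r+1/q>1$.** If $r<2$, set $\beta=2$. Otherwise $q<2\le r$, and we set $\beta=1+q/r$. In both cases (7.2) holds. Fix an integer $k\ge1$ with $k/(k+1)\ge\gamma$. For $y\in\mathbb R$ define

$$b(y):=\beta\min\{|y|,2\}^{\beta-1},\qquad \chi(t,y):=\begin{cases}(k+2)\min\{(t-y^\beta)^+/y,\ y^k\},&y>0,\\0,&y\le0.\end{cases}$$

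The function $\chi$ vanishes for $y\ge1$. Hence $G:=b+\chi$ is continuous and bounded by some $M\ge1$. Let $K=\{x_2\le0\}$, $\mathcal Z=U=[0,\infty)\times[\frac12,\infty)$, $x(-1)=(-2,\,1-2^\beta)$, and

$$f=\big(u_1,\ -1+\max\{u_1G(t,x_1),\,u_2\}\big),\qquad L=\max\{Mu_1,u_2\}^r.$$

*The hypotheses.* The control $(0,\frac12)$ gives (1.5), and also a viable Lipschitz trajectory of finite cost. We have $L=\max\{Mf_1,1+f_2\}^r$, and

$$f(t,x,U)=\big\{v\mid v_1\ge0,\ 1+v_2\ge\max\{G(t,x_1)v_1,\tfrac12\}\big\}.$$

Thus $F(t,x)$ is closed and convex, and $|f|^r\le C(1+L)$. Estimate (7.1) follows from

$$|\chi(t,y)-\chi(s,y)|\le(k+2)\min\{|t-s|/y,\ y^k\}\le(k+2)|t-s|^{k/(k+1)}\qquad(y>0).$$

We turn to the dependence on the state. Where $0<t-y^\beta\le y^{k+1}$, the $y$-derivative of $(t-y^\beta)/y$ has modulus at most $\beta y^{\beta-2}+y^{k-1}$. Consequently $G(t,\cdot)$ is locally Lipschitz away from $0$, with

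$$G(t,y)\le C|y|^{\beta-1},\qquad|\partial_yG(t,y)|\le C|y|^{\beta-2}\ \text{ a.e.}$$

Let $u_1>0$. Since $u_2\ge\frac12$, the function $y\mapsto\max\{u_1G(t,y),u_2\}$ is constant for $|y|\le(2Cu_1)^{-1/(\beta-1)}$. Elsewhere its derivative has modulus at most $Cu_1|y|^{\beta-2}\le C'u_1^{1/(\beta-1)}$. For $u_1=0$ it is constant. Finally, $u_1^{1/(\beta-1)}\le|f|$ if $\beta=2$, and $u_1^{1/(\beta-1)}\le L^{1/q}$ if $\beta=1+q/r$. This proves (G$_{r,q}$) and (H)(iii).

*The gap.* Let $P(y):=\int_0^yb$, so that $P(y)=\operatorname{sgn}(y)|y|^\beta$ on $[-2,2]$. Along a viable trajectory, integrate $x_2'\ge-1+Gx_1'$ and use $x_2\le0$. This gives

$$t-P(x_1(t))\ge\int_{-1}^t\chi(s,x_1(s))\,x_1'(s)\,ds\ge0. \tag{7.4}$$

In particular, $x_1(0)\le0$ and $x_1\le1$.

Suppose that $x$ is Lipschitz and $x_1(1)>0$. Let $t_0\ge0$ be the last zero of $x_1$. For $t>t_0$ we have $x_1(t)\le Ct$. Since $x_1(t)\to0$ as $t\to t_0$, it follows that

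$$t>x_1(t)^\beta+x_1(t)^{k+1} \tag{7.5}$$

for $t>t_0$ close to $t_0$. If $t_1>t_0$ were the first time of equality, we would have $\chi=(k+2)x_1^k$ on $(t_0,t_1)$. Then (7.4) would give

$$x_1(t_1)^{k+1}\ge\frac{k+2}{k+1}\,x_1(t_1)^{k+1},$$

which is impossible because $x_1(t_1)>0$. So (7.5) holds at $t=1$. As $\beta\le k+1$, every viable Lipschitz trajectory satisfies $x_1(1)<2^{-1/(k+1)}$.

On the other hand, take $u_2=\frac12$, $x_1(t)=-2|t|^{1/\beta}$ for $t\le0$, and $x_1(t)=t^{1/\beta}$ for $t\ge0$. Along this arc, $\chi=0$ and $b(x_1)x_1'\ge1$ a.e. Hence $x_2(t)=P(x_1(t))-t\le0$. The trajectory is viable, has finite integral cost, and ends with $x_1(1)=1$. The end cost $\varphi=\Theta\,(1-x_1(1))^+$ produces a gap when $\Theta$ is large. ∎

## 8. Construction of Inward Pointing and Delayed Trajectories

*Proof of Theorem 4.1.* By Proposition 3.2, it is enough to show that each contact time $\tau$ is accessible.

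**CASE 1: (I) holds at $\tau$.** Let $E$ be the set in (I). For $s\in E$, choose measurably a maximizer $v(s)$ in the definition of $\theta(s)$, and put $v=0$ outside $E$. The arc $z(t):=\int_0^tY(t,s)v(s)\,ds$ solves $z'\in Az+\mathcal T$. If $s\in E$, $s\le t\le\tau$ and $\xi\in N(t)$, then (2.1) gives

$$\langle\xi,Y(t,s)v(s)\rangle\le-\theta(s)+\sigma(s)+a(s)<0.$$

Integrating, we obtain $z(t)\in C(t)$ for $t\le\tau$. Since $E$ has positive measure, (F1) gives $z(\tau)\in\operatorname{Int}C(\tau)$.

**CASE 2: (II) holds at $\tau$.** We use the variation $g-\bar x'\in\mathcal T$. It need not point inward at any given time, so its starting time must be chosen carefully. We choose it as in Riesz's rising sun lemma.

By (4.2), there is $s_0<\tau$ such that (4.1) holds a.e. on $[s_0,\tau]$ and, with $\kappa:=a(s_0)+\omega(s_0)$,

$$M\big(a(s_0)+\sigma(s_0)\big)\le\frac\rho2,\qquad\kappa\int_{s_0}^\tau|\bar x'|<\frac\rho2(\tau-s_0).$$

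The function $\Lambda(t):=\int_t^\tau(\rho/2-\kappa|\bar x'|)$ satisfies $\Lambda(s_0)>0=\Lambda(\tau)$. Let $s_1<\tau$ be its largest maximum point in $[s_0,\tau]$. Then

$$\kappa\int_{s_1}^t|\bar x'|<\frac\rho2(t-s_1)\qquad\text{for every }t\in(s_1,\tau]. \tag{8.1}$$

Set $z=0$ on $[0,s_1]$, and

$$z(t):=\int_{s_1}^tY(t,s)\big(g(s)-\bar x'(s)\big)\,ds\qquad\text{for }t\in[s_1,\tau].$$

This arc solves $z'\in Az+\mathcal T$. Let $t\in(s_1,\tau]$ and $\xi\in N(t)$. For a.e. $s\in[s_1,t]$,

$$\langle\xi,Y(t,s)g(s)\rangle\le-\rho+M\big(\sigma(s_0)+a(s_0)\big)\le-\frac\rho2.$$

By (2.1) and the definition of $\omega$,

$$-\int_{s_1}^t\langle\xi,Y(t,s)\bar x'(s)\rangle\,ds\le\langle\xi,\bar x(s_1)-\bar x(t)\rangle+a(s_0)\int_{s_1}^t|\bar x'|\le\kappa\int_{s_1}^t|\bar x'|.$$

Together with (8.1), these estimates give $\langle\xi,z(t)\rangle<0$. Hence $z(t)\in\operatorname{Int}C(t)$ on $(s_1,\tau]$, and $\tau$ is accessible. ∎

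*Proof of Proposition 6.3.* For a sequence of trajectory/control pairs $(x_j,u_j)$, write $L_j(t):=L(t,x_j(t),u_j(t))$. Let $S$ be the set of $T\in[0,1]$ for which there exist such a sequence, with $x_j(0)\in Q_0$, and positive numbers $\varepsilon_j\to0$, satisfying:

- **(S1)** $x_j\to\bar x$ uniformly, and $\limsup_j\int_IL_j\le\int_I\bar L$ for every interval $I\subset[0,1]$;
- **(S2)** $x_j([0,T])\subset K$, and $d_K(x_j(t))\le\varepsilon_j$ on $[0,1]$;
- **(S3)** $\big(J(\bar x,\bar u)-J(x_j,u_j)\big)/\varepsilon_j\to+\infty$.

By local minimality, $1\notin S$. Suppose that the proposition is false. Choose a pair violating it for each $c=j$, and set $\varepsilon_j:=\max_t d_K(x_j(t))$. These numbers are positive for large $j$, by local minimality. Since $Q_0\subset K$, we get $0\in S$.

Let $\tau:=\sup S$. We shall find $\delta>0$ such that $T':=\min\{1,\tau+\delta\}\in S$. This contradicts either the definition of $\tau$ or the fact that $1\notin S$.

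**STEP 1: an inward control.** Choose a convex combination

$$v=\sum_i\lambda_if(\tau,\bar x(\tau),u^i)\in\operatorname{Int}C(\tau),\qquad u^i\in U.$$

This is possible by (1.5), and trivially so if $\bar x(\tau)\in\operatorname{Int}K$. Divide each interval $(\frac1{l+1},\frac1l]$, $l\ge1$, in the proportions $\lambda_i$, and let $\hat u$ equal $u^i$ on the $i$-th part. Then

$$\frac1s\int_0^sf(\tau,\bar x(\tau),\hat u(t))\,dt\to v\qquad\text{as }s\to0+. \tag{8.2}$$

By (F1), there is $\rho\in(0,1)$ such that

$$y+[0,3\rho]\,B(v,3\rho)\subset K\qquad\text{for all }y\in K\cap B(\bar x(\tau),3\rho). \tag{8.3}$$

Let $R:=\|\bar x\|_\infty+1$, and let $C_R$ be as in (T). Choose $\delta$ so small that, for all $i$ and all $t\in I_\delta:=[\tau-\delta,\tau+\delta]\cap[0,1]$,

$$|\bar x(t)-\bar x(\tau)|<\rho,\qquad|f(t,\bar x(t),u^i)-f(\tau,\bar x(\tau),u^i)|<\frac\rho2, \tag{8.4}$$

and also

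$$(2+|v|)\Big[\exp\Big(C_R\int_{I_\delta}(1+\bar L)\Big)-1\Big]<\rho. \tag{8.5}$$

**STEP 2: the delayed trajectory.** Fix $T\in S\cap I_\delta$ and a corresponding sequence. Note that $T<1$. From now on $j$ is large, $h:=\varepsilon_j/\rho$, and $C$ denotes constants independent of $j$. Define

$$\tilde u_j(t):=\begin{cases}u_j(t),&0\le t\le T,\\ \hat u(t-T),&T<t\le T+h,\\ u_j(t-h),&T+h<t\le1.\end{cases}$$

This control is admissible because $U$ is constant. By (T) and (6.1), the map $f(t,\cdot,\tilde u_j(t))$ has an integrable bound and an integrable Lipschitz constant on $RB$. Let $y_j$ be the corresponding solution that equals $x_j$ on $[0,T]$.

On $[T,T+h]$, only the finitely many values $u^i$ are used. Hence $y_j$ exists there, and its distance from $\bar x(T)$ tends to $0$ uniformly. By (8.2) and (8.4),

$$y_j(T+s)\in x_j(T)+s\,B(v,\rho)\qquad\text{for }0\le s\le h. \tag{8.6}$$

Since $x_j(T)\in K$, these points belong to $K$ by (8.3).

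For $t\in[T,1-h]$, put $e(t):=y_j(t+h)-x_j(t)$. As long as $y_j$ remains in $RB$, assumption (T) gives $|e'|\le C_R(h+|e|)(1+L_j)$. By (8.6), $h+|e(T)|\le(2+|v|)h$. Gronwall's lemma yields

$$|e(t)-e(T)|\le(2+|v|)\,h\,\Big[\exp\Big(C_R\int_T^t(1+L_j)\Big)-1\Big]. \tag{8.7}$$

By (S1), it follows that $|e|\le Ch$. Thus $y_j$ exists on $[0,1]$ and converges uniformly to $\bar x$. Moreover, $d_K(y_j(t))\le\tilde\varepsilon_j:=C\varepsilon_j$ on $[0,1]$.

Suppose that $T\le t\le T'-h$. By (8.5), (8.7) and (S1), we have $|e(t)-e(T)|\le\rho h$. Let $y$ be a point of $K$ nearest to $x_j(t)$. Then $|y-x_j(t)|\le\varepsilon_j=\rho h$, and $y\in B(\bar x(\tau),3\rho)$. Using (8.6) and (8.3), we obtain

$$y_j(t+h)=x_j(t)+e(t)\in y+h\,B(v,3\rho)\subset K.$$

So (S2) holds for $y_j$, with $T'$ and $\tilde\varepsilon_j$ in place of $T$ and $\varepsilon_j$.

**STEP 3: the cost.** Put $\tilde L_j(t):=L(t,y_j(t),\tilde u_j(t))$. This function is bounded by $C$ on $[T,T+h]$. By (T),

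$$\tilde L_j(t+h)\le L_j(t)+Ch\,(1+L_j(t))\qquad\text{for a.e. }t\in[T,1-h].$$

Therefore $\int_{t_1}^{t_2}\tilde L_j\le\int_{(t_1-h)^+}^{t_2}L_j+Ch$ whenever $0\le t_1\le t_2\le1$. Applying (S1) on slightly larger intervals shows that the new sequence satisfies (S1).

The delay discards the final piece of $x_j$, whose length need not be $O(h)$. Superlinear growth compensates for this. Let $c_\varphi$ be a Lipschitz constant of $\varphi$ on $RB\times RB$. Since $|y_j(1)-x_j(1)|\le Ch+\int_{1-h}^1|x_j'|$, we get from (6.1)

$$J(y_j,\tilde u_j)\le J(x_j,u_j)+Ch+\int_{1-h}^1\big(c_\varphi|x_j'|-L_j\big)\le J(x_j,u_j)+C\varepsilon_j.$$

Hence (S3) holds for $(y_j,\tilde u_j)$ and $\tilde\varepsilon_j$. We conclude that $T'\in S$, which is the desired contradiction. ∎
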